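# How many peelings does the $k$-nearest neighbor restricted Delaunay complex need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Aaron proposed to read the topology of a density support from the $k$-nearest neighbor restricted Delaunay complex by peeling it repeatedly and applying persistent homology. We ask how many peelings must separate two of the resulting complexes for the homology that persists between them to be correct. We take $n$ points from a smooth positive density on a smooth compact connected support in $\mathbb R^d$, $d\ge2$, with $k$ between a large multiple of $\ln n$ and $(\ln n)^d$. The answer is of order $\ln n$. Among the first $cn^{1/d}$ complexes, a gap of $C\ln n$ gives all the Betti numbers of the support, almost surely for large $n$. Conversely, leaving aside the first $(\ln n)^6$ complexes and an arbitrarily small final fraction, every peeled complex has at least $n^{1-1/d-\varepsilon}$ independent classes in each degree $0,\dots,d-2$, and that many persist across a gap of $c_\varepsilon\ln n$.

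**key words:** Delaunay complex, Peeling, Persistent homology, First-passage percolation.

## 1 Introduction, notations and hypotheses

### 1.1 Introduction

Let $X$ be a sample of $n$ points from a density $f$ with support $S\subset\mathbb R^d$. Aaron [1] estimates $S$ by the complex $D_k(X)$ of those Delaunay simplices whose edges all belong to the $k$-nearest neighbor graph. This complex may have unwanted cycles near its boundary, and [1, Section 4] introduces the following operation to remove them.

**Definition 1.** For a complex $K$ in $\mathbb R^d$, the peeled complex $P(K)$ consists of the simplices of $K$ that do not meet the boundary of $|K|$ in $\mathbb R^d$. We call $K_i=P^{(i)}(D_k(X))$ the $i$-th *layer*, and write $I_n$ for the number of non-empty layers. For $i\le j$, with coefficients in any field, we set
$$\beta_q^{i,j}=\operatorname{rank}\big(H_q(K_j)\to H_q(K_i)\big).$$

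It is suggested in [1], without proof, that peeling leads to a subcomplex homeomorphic to $S$, and that the layers be compared as in persistent homology. But peeling also creates classes of its own. We ask how long these live: how large must $j-i$ be before $\beta_q^{i,j}$ can be trusted?

Peeling from the convex hull gives the Delaunay depth of Green [7], whose combinatorics and computation are studied in [2]. Convex hull peeling has a known limit shape [4], but its layers are convex, so our question does not arise there. The depth of a point is a first-passage time on the Delaunay graph, a model studied in [12, 13]. The stability theorem [5] bounds the lifetime of spurious classes by the uniform error of this depth, and concentration inequalities bound that error only by a power of $n$.

The closest results we know concern growth on $\mathbb Z^d$. Manin, Roldán and Schweinhart [10] estimate the Betti numbers of the Eden model and study its persistence numerically. Damron, Gold, Lam and Shen [6] construct holes of diameter of order $(\ln t)^{1/d}$ in the first-passage ball of radius $t$. Under an unproved curvature hypothesis, they bound the radial extent of holes by a power of $\ln t$. For peeling we obtain bounds of matching order, in every dimension, including higher homology and with no unproved hypothesis.

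All our results use the hypotheses of Section 1.2. Section 2 collects estimates on the depth, obtained by standard first-passage methods.

Section 3 proves that $\beta_q^{i,j}=\beta_q(S)$ when $i+C\ln n\le j\le cn^{1/d}$. It gives a similar statement for deeper layers, away from the critical values of a weighted distance to $\partial S$. The proof carries Newman's straightness argument for geodesics [11, 9] down to the scale $\ln n$.

Section 4 proves that the order $\ln n$ is needed at every layer between $(\ln n)^6$ and $(1-\varepsilon)I_n$, in every degree $q\le d-2$. In particular, none of these layers is homotopy equivalent to $S$. As in [6], a class is created by fast routes that encircle a slower region. We prescribe the sample only along a one-dimensional network. A configuration of size $L$ then has probability $e^{-O(L)}$ instead of $e^{-O(L^d)}$, which is why the two bounds meet.

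### 1.2 Hypotheses and notations

We assume:

- **P1:** $d\ge2$, and $S\subset\mathbb R^d$ is a compact connected $d$-manifold with $C^\infty$ boundary.
- **P2:** $f$ is positive and $C^\infty$ on $S$ and vanishes elsewhere. The sample is i.i.d. with density $f$.
- **P3:** $C_0\ln n\le k\le(\ln n)^d$, where $C_0=C_0(S,f)$ is fixed in Lemma 2.

The choice $k=\lfloor(\ln n)^2\rfloor$ satisfies **P3** for large $n$, whatever $S$ and $f$ are. The neighbor graph may be the mutual one or the ordinary one. We write $\mathcal B(x,r)$ for a Euclidean ball. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line.

Extend $f|_S$ to a smooth positive function $\tilde f$ on $\mathbb R^d$, constant outside a compact set. Let $u$ be the signed distance to $\partial S$, positive inside $S$, for the length element $\tilde f^{1/d}|dx|$. Let $\mu=\mu(d)>0$ be the time constant given by Lemma 4 and Corollary 1.

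In the proofs we dilate the sample by $N=n^{1/d}$ and put
$$\ell=\ln n,\quad \Omega=NS,\quad \lambda(z)=\tilde f(z/N),\quad w=\mu\lambda^{1/d},\quad U(z)=\mu N\,u(z/N).$$
Let $\rho$ be the distance with length element $w|dz|$, so that $U$ is the signed $\rho$-distance to $\partial\Omega$. The function $w$ is bounded above and below and is $C/N$-Lipschitz. Hence
$$\big|\rho(y,y')-w(x)|y-y'|\big|\le Cr^2/N\qquad\text{for }y,y'\in\mathcal B(x,r).\tag{1}$$

We also replace $X$ by a Poisson process of intensity $\lambda\mathbf 1_\Omega$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-2})$. Since $\mathbb P(\#X=n)\ge cn^{-1/2}$, the Borel–Cantelli lemma shows that such an event holds for the original sample, almost surely for all large $n$.

## 2 Estimating the peeling depth

Voronoi cells are closed, and $Z(A)$ is the number of cells meeting a set $A$. The *cost* of a path is the least number of cells that cover it. Let $T(x,y)$ be the least cost of a path from $x$ to $y$. Then $T$ is symmetric and satisfies the triangle inequality.

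A *geodesic* from $x$ to $y$ is a polygonal path with one segment in each cell of a shortest chain of intersecting cells. If it is cut into $m$ consecutive pieces, then
$$\text{the sum of the costs of the pieces is at most }T(x,y)+m-1.\tag{2}$$

A set is *$r$-covered* if each of its points is within distance $r$ of the sample. The trace of the tessellation on such a set, and so the cost of any path in it, is determined by the sample points within distance $r$ of it.

Let $X_\partial$ be the set of vertices on $\partial|K_0|$, and define the *depth*
$$h(z)=\min_{y\in X_\partial}T(z,y)-1 .$$
For $z\in X$ this is the Delaunay graph distance to $X_\partial$. In general it is the least depth of a sample point whose cell contains $z$. Clearly $|h(z)-h(z')|\le T(z,z')$.

**Proposition 1.** *Let $\gamma=1/(20(d+2))$ and $\Delta(r)=\ell+\ell^\gamma r^{1-\gamma}$. The following hold w.o.p.*

*(i) $T(x,y)\le C(|x-y|+\ell)$ for all $x,y\in\Omega$.*

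*(ii) $|T(x,y)-\rho(x,y)|\le C\Delta(\rho(x,y))$ whenever $\rho(x,y)\le U(x)$.*

*(iii) $|h(z)-U(z)|\le C\Delta(U(z))$ for all $z\in\Omega$. In particular $I_n\sim\max U$.*

It is essential later that the relative error in (ii) is already small when $\rho(x,y)$ is a large constant times $\ell$. The rest of the section proves the proposition.

**Lemma 1.** *For $i\ge1$, $K_i$ consists of all Delaunay simplices whose vertices have depth at least $i$.*

*Proof.* Let $K$ be a subcomplex of the Delaunay complex. A point in the relative interior of $\sigma\in K$ is interior to $|K|$ exactly when $\sigma\not\subset\partial\operatorname{conv}X$ and all Delaunay simplices containing $\sigma$ lie in $K$. If this fails for $\sigma$, it fails for its faces. So $\partial|K|$ is a subcomplex, and $P(K)$ consists of all Delaunay simplices spanned by interior vertices of $K$. This proves the case $i=1$.

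A vertex of $K_i$ is then interior exactly when all its neighbors have depth at least $i$, that is, when its own depth is at least $i+1$. $\square$

**Lemma 2.** *For suitable $C_0,C_1$ and $r_1=C_1\ell^{1/d}$, the following hold w.o.p.*

*(a) Every $z\in\Omega$ farther than $2r_1$ from $\partial\Omega$ lies in a Delaunay simplex. All Delaunay simplices containing $z$ have diameter at most $2r_1$ and belong to $K_0$.*

*(b) The $k$ nearest neighbors of each sample point are within distance $C\ell$ of it. So all simplices of $K_0$ have diameter at most $C\ell$.*

*(c) The Hausdorff distance between $X_\partial$ and $\partial\Omega$ is at most $C\ell$.*

*Proof.* We have $\operatorname{vol}(\mathcal B(z,r)\cap\Omega)\ge cr^d$ for $z\in\Omega$ and $r\le\operatorname{diam}\Omega$. Poisson tail bounds and a union bound over a net give (b), since $k\le\ell^d$. For $C_1$ and then $C_0$ large, they also show that $\Omega$ is $r_1$-covered and that no closed ball of radius $2r_1$ contains more than $C_0\ell$ points. So sample points at distance at most $2r_1$ are mutual $k$-nearest neighbors.

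Let $z$ be as in (a). It lies in the closure of no empty open ball of radius greater than $r_1$: shrinking such a ball towards $z$ would give one centered in $\Omega$. Hence $z\in\operatorname{conv}X$, and each Delaunay $d$-simplex containing $z$ has circumradius at most $r_1$. This proves (a), and shows that $X_\partial$ lies within $2r_1$ of $\partial\Omega$.

By (a) and (b), the normal line at any $y\in\partial\Omega$ meets $\partial|K_0|$ within distance $C\ell$ of $y$. Since $\partial|K_0|$ is a subcomplex, (c) follows. $\square$

The next lemma is in the spirit of the polyomino bounds of [13]. We allow deterministic points for use in Section 4.

**Lemma 3.** *Let $Y\subset G\subset\mathbb R^d$ be the union of a Poisson process of intensity at most $\Lambda$ and a deterministic set with at most $\Lambda$ points in each unit ball. Suppose that*
$$\mathbb P(Y\cap\mathcal B(z,r)=\emptyset)\le\Lambda e^{-r^d/\Lambda}\qquad(z\in G,\ 0\le r\le\operatorname{diam}G).$$
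*If $A$ is covered by $m$ unit balls centered in $G$, then $\mathbb E e^{Z(A)/C}\le e^m$, where $C=C(d,\Lambda)$.*

*Proof.* We may restrict to $Y\ne\emptyset$. Let $z_j$ be the centers and $r_j=\lfloor\operatorname{dist}(z_j,Y)\rfloor$. The open balls $\mathcal B(z_j,r_j)$ are empty, and every cell meeting $A$ has its nucleus in some $\mathcal B(z_j,3r_j+3)$. By Vitali's lemma, a disjoint subfamily of the latter balls, indexed by a set $J$, covers them all when its radii are tripled.

Sum over the possible $J$ and $(r_j)_{j\in J}$. For $0<\theta\le1$, independence over disjoint sets gives
$$\mathbb E e^{\theta Z(A)}\le\Big(1+\sum_{r\ge0}\Lambda\exp\big(-r^d/\Lambda+C\theta(r+1)^d\big)\Big)^m .$$
The series converges for small $\theta$, and Jensen's inequality finishes the proof. $\square$

**Lemma 4.** *For the Poisson process of intensity $1$ on $\mathbb R^d$ there is $\mu\ge0$ such that, for $r\ge1$, with probability at least $1-C\exp(-cr^{1/12})$,*
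$$\big|T(x,y)-\mu|x-y|\big|\le Cr^{3/4}\quad\text{for all }x,y\in\mathcal B(0,r).$$

*Proof.* Let $g(t)=\mathbb ET(0,te_1)$. Lemma 3 gives $\mathbb ET(0,te_1)^2\le C(1+t)^2$. As $g$ is subadditive, $g(t)/t$ has a limit $\mu$.

Take $r$ large and tile space by cubes of side $s=r^{1/(12d)}$. In each cube that is empty or has more than $2s^d$ points, replace the sample by the center of the cube. Fix $x,y\in\mathcal B(0,r)$, and let $\tilde T$ be the resulting value of $T(x,y)$. Cells now have diameter at most $2\sqrt d\,s$, and the segment $[x,y]$ shows that $\tilde T\le Cs^dr$. Thus $\tilde T$ depends only on the cubes meeting $\mathcal B(0,r^2)$, and it equals $T(x,y)$ if none of them was modified. This fails with probability at most $C\exp(-cr^{1/12})$.

Let $J$ be the set of cubes within $\sqrt d\,s$ of a geodesic, so that $\#J\le Cs^dr$. Consider another configuration that differs in only $m$ cubes of $J$. Points of the geodesic farther than $\sqrt d\,s$ from these $m$ cubes keep their nuclei, and the others are covered by $Cs^dm$ cells. So $\tilde T$ increases by at most $Cs^dm$.

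We use Talagrand's inequality [14, Theorem 4.1.1] in the following form. Let $A,A'$ be events in a product space. Suppose each $\omega\in A'$ has a set of at most $j$ coordinates in which every element of $A$ differs from $\omega$ at least $m$ times. Then $\mathbb P(A)\mathbb P(A')\le e^{-m^2/(4j)}$. This gives, for every $a$,
$$\mathbb P(\tilde T\le a)\,\mathbb P(\tilde T\ge a+r^{3/4})\le\exp\big(-cr^{3/2}/(s^{3d}r)\big)=\exp(-cr^{1/4}).$$
The second moment bound lets us replace the median by $g(|x-y|)$. Take a union bound over a net, and apply Lemma 3 to the unit balls around its points. With the stated probability,
$$|T(x,y)-g(|x-y|)|\le Cr^{3/4}\quad\text{for all }x,y\in\mathcal B(0,r).$$

We finish as in [9]. A geodesic from $-te_1$ to $te_1$ has non-overlapping initial and final pieces, each with endpoints at distance $t$. By (2) and the last display with $r=3t$,
$$2g(t)-Ct^{3/4}\le g(2t)\le2g(t).$$
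Telescoping over $t,2t,4t,\dots$ gives $|g(t)-\mu t|\le Ct^{3/4}$ for $t\ge1$. $\square$

The *$b$-skeleton* $x_0,\dots,x_m$ of a path is defined as follows. The point $x_0$ is its origin. As long as the endpoint is outside the closed ball of radius $b$ about $x_j$, we let $x_{j+1}$ be the last point of the path in that ball. Thus $|x_{j+1}-x_j|=b$, and the $x_j$ are mutually at distance at least $b$. Let $z_j$ be the site of $b\mathbb Z^d$ nearest to $x_j$.

**Lemma 5.** *Suppose each site $z\in b\mathbb Z^d$ is bad with probability at most $p$, its state being determined by a Poisson process in $\mathcal B(z,11db)$. Fix $z_0$, $m$ and $t$. The probability that some $m$-step skeleton with first site $z_0$ has $z_j$ bad for at least $t$ indices $j<m$ is at most $C^mp^{t/C}$, where $C=C(d)$.*

*Proof.* There are at most $C^m$ choices of the sites and of the set of indices. Each site occurs a bounded number of times. So among $t$ indices we find $t/C$ whose balls are disjoint. $\square$

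**Corollary 1.** *Suppose the restriction of a point process to $\mathcal B(x,2r)$ is Poisson, of intensity at least $\lambda_0>0$. There is $\kappa_0=\kappa_0(d,\lambda_0)>0$ such that, with probability tending to $1$ uniformly as $r\to\infty$, every path from $\mathcal B(x,r/2)$ to $\partial\mathcal B(x,r)$ costs at least $\kappa_0r$. In particular $\mu>0$.*

*Proof.* Stop the path when it first meets $\partial\mathcal B(x,r)$. Call $z$ good if $\mathcal B(z,10db)$ is $b/3$-covered, and fix $b$ large. The skeleton has $m\ge r/(2b)-1$ steps. By Lemma 5, outside an event of probability $Cr^de^{-cr}$, at least $m/2$ of its points have good sites. No cell contains two of these points. $\square$

*Proof of Proposition 1.* **First point.** Two points of $\Omega$ are joined in $\Omega$ by a path of length at most $C|x-y|$. Apply Lemma 3 to such a path, together with the unit balls at its ends, for each of the $O(n^2)$ pairs in a $1$-net of $\Omega$.

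**Second point.** By (i), it suffices to treat net points with $r=\rho(x,y)\le U(x)+C$. Put
$$b=\lfloor(r/\ell)^{1/(d+2)}\rfloor,\qquad\eta=b^{-1/20}.$$
Again by (i), we may suppose that $b$ exceeds a large constant. Since $\eta r+b\ell\le C\Delta(r)$, it is enough to bound the error by $C(\eta r+b\ell)$.

Only sites with $\mathcal B(z,11db)\subset\Omega$ will be used. Call such a site good if:

- $\mathcal B(z,10db)$ is $b$-covered;
- for all $x',y'\in\mathcal B(z,2db)$, the least cost of a path from $x'$ to $y'$ within $\mathcal B(z,10db)$ differs from $w(z)|x'-y'|$ by at most $\eta b$.

For the constant intensity $\lambda(z)$, Lemma 4 and scaling bound the probability of being bad by $C\exp(-cb^{1/12})$. Here we use that, on the event of that lemma, $\mu>0$ forces the relevant geodesics to stay in $\mathcal B(z,10db)$. On $\mathcal B(z,11db)$, the likelihood ratio of the true process to this homogeneous one has second moment
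$$\exp\int\frac{(\lambda-\lambda(z))^2}{\lambda(z)}\le\exp(Cb^{d+2}/N^2)\le C.$$
By Cauchy–Schwarz, a site is therefore bad with probability at most $p=\exp(-b^{1/13})$.

For the lower bound, note that $C^mp^{(\eta m+\ell)/C}\le e^{-m}n^{-10}$. So w.o.p., for all $b$ considered, every $m$-step skeleton has at most $\eta m+\ell$ bad indices. Stop a geodesic from $x$ to $y$ when it first reaches $\rho$-distance $r-C_2b$ from $x$, with $C_2$ so large that its skeleton uses only allowed sites.

The sum $\sigma=\sum\rho(x_j,x_{j+1})$ is at least $cmb$ and at least $r-Cb$. If $z_j$ is good, the piece from $x_j$ to $x_{j+1}$ costs at least $w(z_j)b-\eta b$, because it starts with a crossing from $x_j$ to $\partial\mathcal B(x_j,b)$. By (1) and (2),
$$T(x,y)\ge(1-C\eta)\sigma-Cb(\eta m+\ell)\ge r-C(\eta r+b\ell).$$

For the upper bound, fix a $\rho$-shortest curve from $x$ to $y$. Mark points $x_0=x,\dots,x_m$ along it at $\rho$-spacing $b\inf w$, up to length $r-C_2b$. They are $cb$-separated, consecutive ones are within distance $b$, and $m\le Cr/b$. If the site nearest to $x_j$ is good, then $T(x_j,x_{j+1})\le\rho(x_j,x_{j+1})+C\eta b$. Otherwise we use the straight segment.

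Let $W$ be the number of cells meeting the union of these bad segments. A fixed set $J$ of indices is entirely bad with probability at most $p^{c\#J}$. By Lemma 3 and Jensen's inequality, the union $A_J$ of its segments satisfies $\mathbb Ee^{Z(A_J)/(Cb)}\le e^{\#J}$. Cauchy–Schwarz gives
$$\mathbb Ee^{W/(2Cb)}\le\sum_J(ep^{c})^{\#J/2}\le e^{\eta m}.$$
Hence $W\le Cb(\eta m+\ell)$ with probability at least $1-n^{-10}$. Joining $x_m$ to $y$ by (i) gives $T(x,y)\le r+C(\eta r+b\ell)$.

**Third point.** For the upper bound, apply (ii) to $z$ and a $\rho$-nearest point of $\partial\Omega$, then use Lemma 2(c) and (i). The lower bound is trivial if $U(z)\le C\ell$. Otherwise every path from $z$ to $X_\partial$ passes through a point at $\rho$-distance $U(z)-C\ell$ from $z$, and (ii) applies. The statement on $I_n$ follows from Lemma 1. $\square$

## 3 Choosing the number of peelings

**Definition 2.** Let $0\le a<a'<\max u$. The interval $[a,a']$ is *regular* if there are $\varepsilon>0$ and a smooth compactly supported vector field along whose trajectories $u$ never decreases, and increases at rate at least $1$ while $a-\varepsilon\le u\le a'+\varepsilon$.

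Near $\partial S$ the function $u$ is smooth with non-zero gradient, so $[0,a']$ is regular for small $a'$. More generally, the usual partition of unity construction [8] gives such a field whenever $[a,a']$ contains no critical value of the distance function $u$, in the sense of Grove and Shiohama.

**Theorem 1.** *Assume **P1**–**P3**.*

*(i) There are $C,c>0$ such that, almost surely for large $n$,*
$$\beta_q^{i,j}=\beta_q(S)\qquad\text{for all }q,\text{ all }i\ge0\text{ and }i+C\ln n\le j\le cn^{1/d}.$$

*(ii) If $[a,a']$ is regular, there is $C$ such that, almost surely for large $n$,*
$$\beta_q^{i,j}=\beta_q(\{u\ge a\})\qquad\text{for all }q,\text{ all }i\ge a\mu n^{1/d}\text{ and }i+C\ln n\le j\le a'\mu n^{1/d}.$$

Point (i) is the case $a=0$ of (ii). The proof is deterministic on the events of Proposition 1 and Lemma 2.

Put $M=\mu N$. Rescaling space and time turns the field of Definition 2 into a bounded, $C/N$-Lipschitz field $v$ with flow $\phi_t$. Along this flow $U$ never decreases, and it increases at rate at least $1$ in the band $(a-\varepsilon)M\le U\le(a'+\varepsilon)M$.

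Proposition 1 allows $h-U$ to be as large as a power of $n$. We show that $h$ nevertheless increases along the flow over times of order $\ell$.

**Lemma 6.** *There are a constant $A$ and a time $t_0$, equal to a positive constant times $\ell$, such that $h(\phi_{-t_0}x)\le h(x)$ whenever*
$$\max\big(A\ell,(a-\varepsilon/2)M\big)\le U(x)\le(a'+\varepsilon/2)M.$$

*Proof.* We will choose $\theta$ small, then $\delta$ small, then $A_0$ large, and finally $A$ large. The constants $C$ below do not depend on these choices. Write $w=w(x)$, $v=v(x)$, and put
$$r_0=A_0\ell,\qquad r_*=\delta U(x)\ge r_0,\qquad t_0=\theta r_0,\qquad\omega(r)=(\ell/r)^\gamma+r/N.$$
For $r_0\le r\le r_*$ and $y,y'$ within distance $2r$ of $x$, Proposition 1(ii) and (1) give
$$\big|T(y,y')-w|y-y'|\big|\le C\omega(r)r.\tag{3}$$

Take a geodesic from $x$ to $X_\partial$ of cost $h(x)+1$. For $r\le r_*$, let $y_r=x+re_r$ be its first point at distance $r$ from $x$. By (2) and the triangle inequality, for $r\le r'\le r_*$,
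$$T(x,y_r)+h(y_r)\le h(x)+1,\qquad T(x,y_r)+T(y_r,y_{r'})\le T(x,y_{r'})+2.\tag{4}$$

**First step: the direction hardly changes between $r_0$ and $r_*$.** Let $r_0\le r\le r'\le\min(2r,r_*)$. By (3) and (4),
$$|y_{r'}-y_r|\le r'-r+C\omega(r)r.$$
Since $|y_{r'}-y_r|^2=(r'-r)^2+rr'|e_{r'}-e_r|^2$, we get $|e_{r'}-e_r|\le C\sqrt{\omega(r)}$. Over dyadic scales, each of the two terms of $\omega$ contributes a geometric series. Therefore
$$|e_{r_0}-e_{r_*}|\le C\big(A_0^{-\gamma/2}+\delta^{1/2}\big).\tag{5}$$

**Second step: at scale $r_*$ the direction is opposed to the flow.** By (3), (4) and Proposition 1(iii),
$$U(x)-U(y_{r_*})\ge(w-C\xi)r_*,\qquad\text{where }\xi=A_0^{-\gamma}+\delta+A^{-\gamma}/\delta.$$
Let $y'=\phi_{-\theta r_*}(y_{r_*})$. This piece of trajectory stays in the band when $\delta$ is small, so
$$U(x)-U(y')\ge(w+\theta-C\xi)r_*.$$
On the other hand $y'-x=r_*(e_{r_*}-\theta v)+O(\delta r_*)$, and so
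$$U(x)-U(y')\le\rho(x,y')\le r_*\big(w-\theta w\langle e_{r_*},v\rangle+C\theta^2+C\delta\big).$$
Comparing the two bounds gives $w\langle e_{r_*},v\rangle\le-1+C\theta+C\xi/\theta$. By (5), we can choose the constants so that
$$w\langle e_{r_0},v\rangle\le-1/2.$$

**Third step: comparison at scale $r_0$.** Let $x'=\phi_{-t_0}x$. Then $y_{r_0}-x'=r_0(e_{r_0}+\theta v)+O(r_0^2/N)$. Using (4) and then (3),
$$h(x')-h(x)\le T(x',y_{r_0})-T(x,y_{r_0})+1\le r_0\big(-\theta/2+C\theta^2+C\omega(r_0)\big).$$
The right side is negative when the constants are chosen in the stated order. $\square$

*Proof of Theorem 1.* We first find an integer $m=O(\ell)$ such that
$$\phi_t(|K_j|)\subset|K_{j-m}|\qquad\text{for all }t\ge0\text{ and }\max(m,aM)\le j\le a'M+m.\tag{6}$$
By Lemma 2(a) and Proposition 1(i), any point $z$ with $U(z)\ge A\ell$ satisfies
$$z\in|K_j|\ \Rightarrow\ h(z)\ge j-C\ell,\qquad h(z)\ge j+C\ell\ \Rightarrow\ z\in|K_j|.\tag{7}$$

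Let $z\in|K_j|$, with $j$ as in (6). If $m/\ell$ is a large enough constant, Proposition 1(iii) and Lemma 2(b) give $U(z)\ge\max(A\ell,(a-\varepsilon/2)M)$. This inequality persists along the flow.

If $U(\phi_tz)\le(a'+\varepsilon/2)M$, apply Lemma 6 repeatedly, backwards from $\phi_tz$. Use Proposition 1(i) for the remaining time, which is less than $t_0$. We get $h(\phi_tz)\ge h(z)-C\ell$. If instead $U(\phi_tz)>(a'+\varepsilon/2)M$, then $h(\phi_tz)\ge j$ by Proposition 1(iii). In both cases (7) gives (6).

Now set
$$W_j=\bigcup_{t\ge0}\phi_t(|K_j|),\qquad W^-=\{U\ge(a'+\varepsilon)M\},\qquad W^+=\{U\ge(a-\varepsilon)M\}.$$
For $aM\le i$ and $i+m\le j\le a'M$, we have
$$W^-\subset W_{j+m}\subset|K_j|\subset W_j\subset|K_i|\subset W^+ .$$
The inner inclusions follow from (6). The two outer ones follow from Proposition 1(iii), (7) and Lemma 2(b).

For some $t$ we have $\phi_t(W^+)\subset W^-$. So any inclusion between forward-invariant sets lying between $W^-$ and $W^+$ is a homotopy equivalence: its homotopy inverse is $\phi_t$, and the flow provides both homotopies. This applies to $W_{j+m}$, $W_j$, $W^+$ and $\{U\ge aM\}$.

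We conclude by the usual sandwich argument of homology inference [5]. The map $H_q(K_j)\to H_q(W_j)$ is onto, and $H_q(W_j)\to H_q(K_i)$ is injective. Hence
$$\beta_q^{i,j}=\beta_q(W_j)=\beta_q(W^+)=\beta_q(\{u\ge a\}).\qquad\square$$

*Remark 1:* With $k=j=\lfloor(\ln n)^2\rfloor$, the numbers $\beta_q^{0,j}$ equal the Betti numbers of $S$, almost surely for large $n$. Under **P1** and **P2**, this estimator involves no constant depending on $S$ or $f$.

## 4 Fewer peelings are not enough

**Theorem 2.** *Assume **P1**–**P3**. For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, almost surely for large $n$,*
$$\beta_q^{i,j}\ge n^{1-1/d-\varepsilon}$$
*simultaneously for all $0\le q\le d-2$, all $(\ln n)^6\le i\le(1-\varepsilon)I_n$ and all $i\le j\le i+c\ln n$.*

Taking $j=i$ shows that no layer in this range has the homotopy type of $S$. We now prove the theorem.

Fix $q$, and let $F=\mathbb R^{d-1-q}\times\{0\}$, a subspace of dimension at least $1$. Put
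$$\Gamma(t)=\partial[-t,t]^d\cup\big(F\cap[-t,t]^d\big).$$
Let $\kappa=\kappa_0/50$, where $\kappa_0$ comes from Corollary 1 with $\lambda_0=\min_Sf$. We will fix a large integer $R$ and then a large integer $1/\delta$. The length $s$ is a multiple of $R$, and $L=s/\delta$ will be of order $\ell$.

*Sites* are now the points $z\in s\mathbb Z^d$ with $U(z)\ge\ell^4$. Let $Q_z^-\subset Q_z\subset Q_z^+$ be the closed cubes with center $z$ and half-sides $L-s$, $L$, $L+s$. We call $Q_z^-$ the *core* and $Q_z^+\setminus Q_z^-$ the *collar*. Put $\Gamma_z=z+\Gamma(L)$, and let $\Sigma_z$ be the $q$-sphere of center $z$ and radius $L/2$ in $z+F^\perp$. The set $Q_z\setminus\Gamma_z$ deformation retracts onto $\Sigma_z$.

A site is *shielded* if $\partial Q_z$ is $s/2$-covered, which is a property of the collar. In that case only cells with nuclei in the collar meet $\partial Q_z$. Since cells are convex, the trace of the tessellation on $Q_z$ then depends only on $X\cap Q_z^+$, and its trace outside the interior of $Q_z$ does not depend on the core.

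**Definition 3.** A shielded site $z$ is a *trap* if:

- **T1:** any two points of $\Gamma_z$ are joined in $Q_z$ by a path of cost at most $\kappa L$;
- **T2:** every path in $Q_z$ from $\Sigma_z$ to $\partial Q_z$ costs at least $5\kappa L$.

Let $\tau_z=\min_{\partial Q_z}h$ be the time at which the peeling reaches $Q_z$, and let $J_i=[i-3\kappa L,\ i-2\kappa L]$.

**Lemma 7.** *Let $L$ be large and $i\ge1$. Suppose there are $m$ traps with $\tau_z\in J_i$ whose cubes $Q_z$ are pairwise disjoint and miss $X_\partial$. Then $\beta_q^{i,j}\ge m$ for $i\le j\le i+\kappa L$.*

*Proof.* Let $V_i$ be the union of the cells whose nuclei have depth at least $i$. By Lemma 1, the nerve of these cells is $K_i$. The nerve theorem for finite closed convex covers gives isomorphisms $H_q(V_i)\cong H_q(K_i)$ that commute with the inclusions [3].

For each of the traps, **T1** gives $h\le\tau_z+\kappa L<i-1$ on $\Gamma_z$, so $\Gamma_z$ misses $V_i$. By **T2** and (2), $h\ge\tau_z+5\kappa L-1\ge j$ on $\Sigma_z$. Thus
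$$\bigsqcup_z\Sigma_z\subset V_j\subset V_i\subset\mathbb R^d\setminus\bigcup_z\Gamma_z .$$
Each $Q_z\setminus\Gamma_z$ is open and closed in the last space. So the composite inclusion is injective on $H_q$. $\square$

**Lemma 8.** *For $R$ large and then $\delta$ small enough, there is $C_3$ with the following property. Put $p=e^{-C_3L}$, and call $z$ ready if, given the sample in its collar, it is a trap with probability at least $p$. Then $\mathbb P(z\text{ is ready})\to1$ as $L\to\infty$ with $L=O(\ell)$, uniformly in $z$.*

*Proof.* Let $\mathcal N$ be the union of the edges of the grid $s\mathbb Z^d$ that lie in $z+\Gamma(L-2s)$. With constants depending only on $d$:

- any two points of $\mathcal N$ are joined in $\mathcal N$ by a path of length at most $CL$;
- every point of $\Gamma_z$ is within $Cs$ of $\mathcal N$;
- $\mathcal N$ has total length at most $C\delta^{-d}s$.

Call the points of $R\mathbb Z^d\cap\mathcal N$ *marks*, and call the $R$-neighborhood of $\mathcal N$ the *tube*. Let $\mathcal E$ be the event that the tube contains exactly one sample point in the unit ball about each mark, and no other. It depends only on the core. The number of marks and the volume of the tube are $O(L)$, so $\mathbb P(\mathcal E)\ge2e^{-C_3L}$ for some $C_3=C_3(R,\delta)$.

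Condition on $\mathcal E$ and on the sample points in the tube, and take $R\ge5$. A point of $\mathcal N$ between two consecutive marks lies in the cell of one of their two sample points. Any two points of $\mathcal N$ are therefore joined at cost at most $CL/R+3$. Fix $R$ so that this is at most $\kappa L/2$ for large $L$.

The conditioned process satisfies Lemma 3 with $G=\Omega$ and a constant $\Lambda$ that depends on $R$ but not on $\delta$. Indeed, let $r\ge6R$. Either $\mathcal B(y,r/2)$ misses the tube, so that the process there is unchanged, or $\mathcal B(y,r)$ contains one of the fixed points.

Take a union bound over $O(L^{2d})$ pairs of net points. With conditional probability tending to $1$, every segment in $Q_z$ of length at most $Cs$ meets at most $C(R)s$ cells. Choose $\delta<1/20$ with $2C(R)\delta\le\kappa/2$. Then **T1** holds. The bound on empty balls also shows that $z$ is shielded with probability tending to $1$.

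For $x\in\Sigma_z$, the ball $\mathcal B(x,L/5)$ misses the tube. Cover $\Sigma_z$ by a bounded number of balls $\mathcal B(x,L/20)$, and apply Corollary 1 with $r=L/10$. This gives **T2** with probability tending to $1$.

Hence $\mathbb P(z\text{ is a trap}\mid\mathcal E)\to1$. The event $\mathcal E$ is independent of the collar. By Markov's inequality, $\mathbb P(z\text{ is a trap}\mid\mathcal E,\text{ collar})\ge1/2$ for a set of collars of probability tending to $1$. Each such collar makes $z$ ready. $\square$

From now on $s$ is the largest multiple of $R$ with $L\le\varepsilon\ell/(2C_3)$, so that $p\ge n^{-\varepsilon/2}$. Traps are rare, and a given layer could in principle avoid all of them. We first show that it meets many ready sites.

**Lemma 9.** *If $\delta$ is small enough, then w.o.p., for every $i$ with $\ell^6\le i\le(1-\varepsilon/2)\max U$, at least $cN^{d-1}\ell^{-4d}$ ready sites satisfy $\tau_z\in J_i$.*

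*Proof.* Call $z$ *open* if it is ready, the cube $z+[-2L,2L]^d$ is $s$-covered, and every segment of length $s$ in that cube meets at most $\kappa L$ cells. For small $\delta$, Lemmas 3 and 8 show that this has probability tending to $1$. It depends only on the sample in $z+[-3L,3L]^d$, so the range of dependence is a bounded number of grid steps. If $z$ is open and $z'$ is a grid neighbor, translating points between $\partial Q_z$ and $\partial Q_{z'}$ shows that
$$|\tau_z-\tau_{z'}|\le\kappa L.\tag{8}$$

Choose a ball of radius $cN$ on which $U\ge(1-\varepsilon/4)\max U$. In it, choose at least $cN^{d-1}\ell^{-4d}$ sites whose projections along $e_1$ are $\ell^4$ apart. From each of them, follow the grid in direction $e_1$ up to the first point where $U\le\ell^5$. Widen this row in direction $e_2$ into a planar rectangle of $\lceil\ell^2\rceil$ rows. These rectangles have width $O(\ell^3)$, so they are disjoint and consist of sites.

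Suppose a rectangle has no lengthwise crossing by open sites. By planar duality, it then contains a self-avoiding path of $\lceil\ell^2\rceil$ non-open sites, with diagonal steps allowed. There are at most $CN8^{\ell^2}$ candidates, and a fixed fraction of the sites of each have independent states. So this event has probability at most $CNe^{-\ell^2}$, and w.o.p. all rectangles are crossed.

By Proposition 1(iii), $\tau_z>i$ at the start of a crossing, and $\tau_z\le2\ell^5<i-3\kappa L$ at its end. The interval $J_i$ has length $\kappa L$. By (8), some site of the crossing has $\tau_z\in J_i$. $\square$

*Proof of Theorem 2.* **First step: $X_\partial$ can be computed without the cores.** Let $X^\circ=X\cap\{U\le\ell^3\}$, and let $X_\partial^\circ$ be the set of boundary vertices of $D_k(X^\circ)$ that lie in $\{U\le\ell^2\}$. We claim that $X_\partial^\circ=X_\partial$ on the event of Lemma 2.

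Let $x\in X$ with $U(x)\le\ell^2$. Its Delaunay neighbors lie in $\{U\le2\ell^2\}$ by Lemma 2(a). By Lemma 2(b), the $k$ nearest neighbors of $x$ and of these points lie in $X^\circ$. So the Delaunay star of $x$, and the part of it kept in $D_k$, are the same for $X$ and $X^\circ$. Together with Lemma 2(c), this proves the claim. We may therefore define $h$ and $\tau_z$ using $X_\partial^\circ$.

**Second step: revealing the cores in the order in which they are reached.** Split the sites into a bounded number of classes, in each of which the cubes $Q_z^+$ are disjoint. Fix a class and a value of $i$.

Reveal the sample outside the cores of this class. This determines $X_\partial^\circ$ and which sites of the class are ready. Reveal also the cores of the sites that are not ready. The remaining cores are conditionally independent. Their sites are shielded, and each is a trap with probability at least $p$.

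At any stage, let $O$ be the union of the interiors of the cubes $Q_z$ with unrevealed core. By shielding, the tessellation outside $O$ is known. A cheapest path from $X_\partial^\circ$ to $\overline O$ can be stopped when it first meets $\overline O$. So the least value of $\tau_z$ among unrevealed sites is known, and so is a site that attains it. Reveal the core of that site and continue.

In this procedure $\tau_z$ is known before the core of $z$ is revealed. Each successive ready site with $\tau_z\in J_i$ is therefore a trap with conditional probability at least $p$. By Chernoff's bound, for any integer $m_0$, the probability that there are at least $m_0$ such sites but fewer than $pm_0/2$ traps among them is at most $e^{-pm_0/8}$.

**Third step: conclusion.** Take $m_0=\lfloor c'N^{d-1}\ell^{-4d}\rfloor$ with $c'$ small. For large $n$ we have $pm_0/2\ge n^{1-1/d-\varepsilon}$, and this exponent is positive. We may thus take a union bound over the classes and the $O(N)$ values of $i$.

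By Lemma 9, for each $i$ in its range, some class has at least $m_0$ ready sites with $\tau_z\in J_i$. So w.o.p. it has at least $n^{1-1/d-\varepsilon}$ such traps, and Lemma 7 applies. By Proposition 1(iii), $(1-\varepsilon)I_n\le(1-\varepsilon/2)\max U$ for large $n$. Since $\kappa L\ge c\ln n$ and $q$ takes finitely many values, the theorem follows. $\square$

*Remark 2:* The degree $d-1$ must be excluded. Each point removed by a peeling is joined to the previous complement through removed points. By Alexander duality, $H_{d-1}(K_j)\to H_{d-1}(K_i)$ is therefore injective. Theorem 1 then gives $\beta_{d-1}(K_j)=\beta_{d-1}(S)$ for $C\ln n\le j\le cn^{1/d}$. In the plane, peeling does erase unwanted holes, as expected in [1], but it also detaches many islands.

## 5 Conclusion and further works

Under **P1**–**P3**, the peeling procedure of [1] is consistent when two layers far enough apart are compared, although no single layer between $(\ln n)^6$ and $(1-\varepsilon)I_n$ has the homology of the support. For every $i$ between $(\ln n)^6$ and a small multiple of $n^{1/d}$, the least gap $j-i$ that gives all the Betti numbers of $S$ lies between $c\ln n$ and $C\ln n$.

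Three questions remain open.

- Does this least gap, divided by $\ln n$, converge? The proof of Theorem 2 suggests an optimization problem over networks.
- Theorem 2 says nothing about the first layers. For $i=0$, fewer than $\ln n$ peelings might suffice.
- Theorem 1 says nothing near the critical values of $u$, where no increasing flow exists. We do not know the order of the lifetimes there.
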